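# Offline–Online Reinforcement Learning from the Logs of an Unknown No-Regret Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline–online learning in linear mixture MDPs when the offline data come from an unknown adaptive behavior policy in a shifted environment. A behavior policy that learns well has poor coverage, so coverage-based guarantees say little about its data. We show that coverage can be replaced by the upper tail of the behavior policy's own regret. With $M$ offline episodes, $K$ online episodes, dimension $d$, horizon $H$ and shift $\Delta$, one algorithm has regret $\tilde O(\min\{dH\sqrt K,\ K(R/M+H\sqrt{d/M}+H^2\sqrt d\,\Delta)\})$. Here $R$ is a conditional value-at-risk of the behavior policy's regret at level $(dMH)^{-O(d)}$, and the algorithm does not know it. We prove a matching lower bound. We also show that a level exponentially small in $d\log M$ is necessary. A behavior policy can have near-minimax regret with probability $1-M^{-cd}$ and still leave unbiased data that give a safe learner no advantage beyond logarithmic factors, however large $M$ is.

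## 1. Introduction

When a firm deploys a reinforcement learning (RL) system for pricing or inventory, its historical data have often been produced by an earlier learning system. The earlier system's code may be unavailable, and the environment may have changed. The new learner should use the old logs when they help and keep its online guarantee when they do not.

Zhang and Sinclair (2026) formulate this problem for linear mixture MDPs. Their algorithm never exceeds the online regret bound. It improves on that bound when the shift is small and the coverage $\tau$, a normalized minimum eigenvalue of the offline design matrix, is large. However, a good learner stops taking bad actions, which makes $\tau$ small. They analyze one such behavior policy, UCB1, and show that its data help when all gaps vanish polynomially in $M$ and $K=o((\log M)^{49})$.

If the behavior policy were known to be good, the new learner could imitate it. The difficulty is that it must also be safe against all other behavior policies. From the log alone, it must tell a predecessor that abandoned an action for good reason from one that never checked. This leads to the following questions.

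> *Can a safe learner inherit the performance of an unknown no-regret behavior policy without any coverage condition? What guarantee must that policy have?*

### 1.1. Our Contributions

**A Safe Algorithm That Needs No Coverage.** Algorithm 1 computes a suboptimality certificate from the offline likelihood. Its regret is within a constant factor of any chosen online guarantee. Its per-episode regret is also bounded by that of the behavior policy, plus terms for shift and sampling error (Theorem 1). The behavior policy's regret is measured by a conditional value-at-risk (CVaR).

**Informativeness of No-Regret Logs.** For any feature mapping, $\tilde O(\sqrt M)$ regret with failure probability $(dMH)^{-O(d)}$ makes the data informative once $M\ge K^{1+2\epsilon}$ and $\Delta\le K^{-1/2-\epsilon}$. For a fixed finite MDP, $\tilde O(\sqrt M)$ expected regret suffices (Corollary 1). No condition on gaps or on $\tau$ is needed.

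**Matching Lower Bounds and a Threshold.** Theorem 2 matches the upper bound in $d,H,K,M,R$ and $\Delta$, up to logarithms, for $R$ above the minimax scale. Our main result, Theorem 3, shows that the CVaR level cannot be relaxed to $M^{-cd}$. At that level, every learner with a near-minimax safety guarantee can be forced to incur $\tilde\Omega(dH\sqrt K)$ regret, as if it had no data. The proof constructs an experiment that verifies a guessed parameter with very high confidence, although its transcript reveals nothing about that parameter. Corollary 2 gives the minimax regret on both sides of the threshold as a function of the safety level.

**Paper Organization.** Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. The appendices contain the proofs.

### 1.2. Related Literature

**Online RL.** Jia et al. (2020) and Ayoub et al. (2020) introduced value-targeted regression for linear mixture MDPs. Zhou and Gu (2022) obtained the near-minimax rate for homogeneous transitions. We use such algorithms as black boxes. Fan and Glynn (2021) and Simchi-Levi et al. (2023) study the tails of bandit regret. Our results show that these tails also govern whether a successor can reuse the data. The tradeoff between safety and regret in Corollary 2 is analogous to the Pareto frontier of Lattimore (2015).

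**Offline–Online RL.** Known shift bounds are studied by Cheung and Lyu (2024) for bandits and by Wu et al. (2026) for tabular MDPs. Vijayan et al. (2026) and Chandak et al. (2026) treat linear bandits with fixed offline designs, and the latter list adaptive data and RL as open. Closest to us, besides Zhang and Sinclair (2026), Prevost et al. (2026) allow an unknown adaptive source policy in multi-armed bandits. They obtain problem-dependent bounds in terms of the offline pull counts. We are not aware of earlier work that determines what a regret guarantee for an unknown behavior policy is worth to a safe learner.

**Inference from Adaptive Data.** Khamaru et al. (2021) and Lattimore (2023) show that adaptive designs can inflate squared estimation error by a factor of order $d\log M$. Their bounds concern estimation, and do not require the design to have low regret. Dann et al. (2019) study learners that certify their own policies, and Wang (2026) studies certification with a known logging policy. Our certificate combines Grünwald's (2023) e-posterior with the CVaR formula of Rockafellar and Uryasev (2000).

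## 2. Preliminary

**Technical Notation.** Write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors. A *sign with mean $\mu$* is a $\{\pm1\}$-valued random variable with expectation $\mu$.

**Offline–Online MDP.** A *family* consists of a finite state space $\mathcal S$, a compact metric action space $\mathcal A$, a horizon $H\ge2$, an initial state $s_1$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, and transition kernels
$$P_\theta(s'\mid s,a)=\langle\theta,\phi(s'\mid s,a)\rangle,\qquad \theta\in\Theta\subset\mathbb R^d .$$
The family is known. The set $\Theta$ is compact and convex, with $\|\theta\|_2\le B$. The functions $r$ and $\phi$ are continuous in $a$, and $\sum_{s'}|\phi_j(s'\mid s,a)|\le1$ for all $j,s,a$. The unknown offline and online parameters $\theta^\circ,\theta^*\in\Theta$ satisfy $\|\theta^\circ-\theta^*\|_2\le\Delta$, where $\Delta$ is known. The two phases share $r$ and $s_1$.

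A policy is deterministic and Markov. A *mixed policy* is a finitely supported distribution over policies, sampled afresh in each episode. Let $V_\theta(\pi)$ be the expected return, $V^*_\theta$ the optimal return, and $G_\theta(\pi)=V_\theta^*-V_\theta(\pi)$.

If two kernels are everywhere within $\eta$ in total variation, coupling the trajectories shows that their values differ by at most $\eta H^2$. Hence
$$G_{\theta^*}(\pi)\le G_{\theta^\circ}(\pi)+\sigma,\qquad \sigma:=H^2\sqrt d\,\Delta. \tag{1}$$

**Offline Data and Behavior Policy.** A behavior policy $b$ chooses policies $\pi_1,\dots,\pi_M$. Each depends on the earlier trajectories and on a private seed whose law does not depend on the parameter. Let $\mathbb P_\theta$ be the joint law of the seed and the trajectories when $b$ runs under $P_\theta$.

The learner sees the *log*, which consists of the $n=MH$ transitions generated under $\theta^\circ$. It does not see $b$, the seed, or the policies $\pi_j$. Let $\bar\pi$ be the uniform mixture of $\pi_1,\dots,\pi_M$, so that the regret of $b$ under $\theta$ is $\mathrm{Reg}_\theta=MG_\theta(\bar\pi)$.

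**Definition 1.** For $\alpha\in(0,1]$, the *tail regret* of $b$ is
$$\mathcal R_\alpha(b)=\inf_{R\ge0}\Big\{R+\frac1\alpha\sup_{\theta\in\Theta}\mathbb E_\theta(\mathrm{Reg}_\theta-R)_+\Big\}.$$

This is a worst-case CVaR, and it is nonincreasing in $\alpha$. The quantity $\mathcal R_1$ is the worst-case expected regret, and $\mathcal R_\alpha\le\mathcal R_1/\alpha$. Also,
$$\sup_\theta\mathbb P_\theta(\mathrm{Reg}_\theta>R)\le\delta\quad\Longrightarrow\quad\mathcal R_\alpha(b)\le R+\delta n/\alpha. \tag{2}$$

**Online Interaction and Regret.** The learner then plays $K$ episodes under $\theta^*$, where $2\le K\le M$. Its regret $\mathsf{Regret}(K)$ is the expected sum of $G_{\theta^*}$ over the policies it plays.

**Definition 2.** An algorithm is *$U$-safe* if $\mathsf{Regret}(K)\le U$ for every behavior policy and every admissible pair $(\theta^\circ,\theta^*)$.

Fix a purely online *baseline* with expected regret at most $U_k$ over $k$ episodes. Zhou and Gu (2022) prove regret $\tilde O(d\sqrt k+d^2)$ when returns lie in $[0,1]$. After rescaling, discretizing $\mathcal A$, and using the trivial bound $Hk$, we may take $U_k=\tilde O(dH\sqrt k)$.

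## 3. Algorithm Design

Let $L(\theta)$ be the product of $P_\theta(s'\mid s,a)$ over the logged transitions, and let $\hat L=\max_\Theta L$. Put $\Gamma_1=e(4dn)^d$. If $\mathcal A$ is finite, put
$$Z=|\mathcal S|^2|\mathcal A|,\qquad \beta=\log\big(eM^2\Gamma_1(4Zn)^Z\big),\qquad \Gamma_2=e(2000\beta^2Z^2)^d .$$
Otherwise put $\Gamma_2=\infty$. Let $\Gamma=\min\{\Gamma_1,\Gamma_2\}$.

**The Certificate.** For a mixed policy $\pi$ and $t\ge0$, define
$$\mathrm{cert}(\pi,t)=t+\Gamma\sup_{\theta\in\Theta}\frac{L(\theta)}{\hat L}\,\big(G_\theta(\pi)-t\big)_+ .$$
It is small when every model under which $\pi$ loses much more than $t$ has small likelihood.

**Algorithm 1 (Certify or Learn).**

1. Find $(\hat\pi,\hat t)$ such that $\hat c=\mathrm{cert}(\hat\pi,\hat t)$ is within $H/M$ of the infimum.
2. If $K(\hat c+\sigma)\le U_K$, play $\hat\pi$ in every episode.
3. Otherwise, run the baseline.

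The functions $\theta\mapsto G_\theta(\pi)$ are uniformly Lipschitz, so Step 1 can search a finite list. We make no claim of computational efficiency.

## 4. Regret Upper Bound and Informativeness of No-Regret Logs

### 4.1. Regret Upper Bound

Let $\xi=2H\sqrt{\log(3M\Gamma_1)/M}=\tilde O(H\sqrt{d/M})$.

**Theorem 1.** *For every family, every behavior policy $b$ and every admissible $(\theta^\circ,\theta^*)$, Algorithm 1 satisfies*
$$\mathsf{Regret}(K)\le\min\Big\{2U_K+2H,\ \ K\Big(\frac{2\,\mathcal R_{\Gamma^{-2}}(b)}{M}+2\sigma+9\xi\Big)\Big\}.$$

The proof is in Appendix A. The idea is that if a model fits the log well and makes $\bar\pi$ look bad, then $b$ would have had large regret under that model with nonnegligible probability. Small tail regret excludes this. The unobserved policy $\bar\pi$ then shows that a good certificate exists.

### 4.2. When Is a No-Regret Log Informative

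Fix the family. Following Zhang and Sinclair (2026), call the data *informative* with respect to $\epsilon\in(0,1/2]$ if $\mathsf{Regret}(K)=\tilde O(K^{1/2-\epsilon})$.

**Corollary 1.** *Let $M\ge K^{1+2\epsilon}$ and $\Delta\le K^{-1/2-\epsilon}$. Under Algorithm 1, the data are informative in each of the following cases.*

1. *Under every $\theta$, the regret of $b$ is $\tilde O(\sqrt M)$ with probability at least $1-\Gamma_1^{-2}/n$.*
2. *The action space is finite and $b$ has worst-case expected regret $\tilde O(\sqrt M)$. Here the hidden power of $\log M$ is $O(d)$.*

The first case follows from (2). The second follows from $\mathcal R_{\Gamma^{-2}}\le\Gamma_2^2\mathcal R_1$, because $\Gamma_2$ is polylogarithmic in $M$.

The first case includes UCRL with value-targeted regression run at the stated confidence. In its squared confidence radius, $\log(1/\delta)$ is added to a term that is already of order $d\log M$. The second case includes UCB1 on Bernoulli bandits with arbitrary gaps. When one gap is constant, UCB1 gives $\tau=\tilde O(1/M)$. The sufficient condition $\tau\gtrsim K^{1+2\epsilon}/M$ of Zhang and Sinclair (2026) then fails whenever $K$ is a power of $M$.

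### 4.3. What Expected Regret Alone Provides

For a general family, an expected regret guarantee can be used after paying for online verification.

**Proposition 1.** *There is a mixed policy $\tilde\pi$, computed from the log alone, with*
$$\mathbb E\,G_{\theta^*}(\tilde\pi)\le\varepsilon_b:=\mathcal R_1(b)/M+\sigma+4\xi .$$
*For each $k\in[K]$, there is an $\tilde O(dHK/\sqrt k)$-safe algorithm with $\mathsf{Regret}(K)\le U_k+2K\varepsilon_b+3H$.*

A learner that is told $b$ needs no verification. It can choose in advance between $\tilde\pi$ and the baseline, which gives regret at most $\min\{U_K,K\varepsilon_b\}$.

## 5. Regret Lower Bounds

Let $R_0=CdH\sqrt M\log n$ for a sufficiently large universal constant $C$. Up to logarithms, this is the minimax regret over $M$ episodes. We first show that the rate in Theorem 1 is optimal.

**Theorem 2.** *Let $d\ge2$, $d^2\le K\le M$, $\Delta\ge0$, $R\ge R_0$ and $\alpha\in[\Gamma_1^{-2},1]$. There is a family with $B=2$ on which every algorithm has*
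$$\mathsf{Regret}(K)\ge c\min\big\{dH\sqrt K,\ K(R/M+\sigma)\big\}$$
*for some admissible $(\theta^\circ,\theta^*)$ and some $b$ with $\mathcal R_\alpha(b)\le R$.*

The next result shows that the very small CVaR level is also necessary.

**Theorem 3.** *There are universal constants $d_0,c>0$ with the following property. Let $d\ge d_0$, $dH\sqrt K\le U\le HK/512$ and $M\ge K^3$. There is a family with four states and $B=2$ on which every $U$-safe algorithm has*
$$\mathsf{Regret}(K)\ge\frac{c\,d^2H^2K}{U\log^2d}$$
*for some $\theta^\circ=\theta^*$ and some $b$ with $\mathcal R_\alpha(b)\le R_0$ for all $\alpha\ge M^{-cd}$. This holds even when $\Delta=0$ is known.*

The behavior policy in the proof starts from a guess of the parameter and tests it. If the guess passes, it plays a default action. Otherwise it runs a standard bandit algorithm. Its guarantee therefore holds whether or not the guess is correct. Every correct guess produces the same distribution of logs, including guesses for which the default action is suboptimal. A safe learner must therefore check the default action online, and we show that checking is almost as costly as learning.

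To combine the bounds, define $\mathfrak V(\alpha,U)$ as follows. Take the worst regret over admissible parameters and over $b$ with $\mathcal R_\alpha(b)\le R$. Minimize this over $U$-safe algorithms, and maximize over families with the given $d,H$ and $B=2$.

**Corollary 2.** *Let $d\ge d_0$, $M\ge K^3$ and $R\ge R_0$. Let $U\le HK/512$ exceed $dH\sqrt K$ by a sufficiently large polylogarithmic factor, and put $F=\min\{dH\sqrt K,K(R/M+\sigma)\}$. Then*
$$\mathfrak V(\alpha,U)=\begin{cases}\tilde\Theta(F),&\alpha=e^{-2}(4dMH)^{-2d},\\[2pt] \tilde\Theta\big(F+d^2H^2K/U\big),&M^{-cd}\le\alpha\le1.\end{cases}$$

The lower bounds are Theorems 2 and 3, and the first upper bound is Theorem 1. For the second upper bound, run the baseline if $F=dH\sqrt K$. Otherwise apply Proposition 1 with $k=\tilde\Theta((dHK/U)^2)$.

When $U=\tilde\Theta(dH\sqrt K)$, the second case gives the purely online rate. If $H$ is polynomial in $M$, the transition between the two cases occurs at $\log(1/\alpha)=\Theta(d\log M)$.

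Theorem 3 also shows that knowing the behavior policy matters, even though the policy cancels from every likelihood ratio. On the same instance with $\Delta=0$, a learner that is told $b$ has regret $\tilde O(H)$, by Section 4.3.

## 6. Conclusions

For data collected by a learning algorithm, tail regret can take the place of coverage. A safe learner inherits any guarantee that holds at CVaR level $(dMH)^{-O(d)}$, and in general it cannot inherit a guarantee at level $M^{-cd}$.

Three questions remain. The constant in the exponent is not determined. Efficient computation of the certificate is open. Finally, the behavior policy in Theorem 3 is tuned to the instance, and we do not know whether a standard untuned algorithm can leave similarly unusable logs.

## Appendix A. Proofs in Section 4

Probabilities without a subscript refer to $\theta^\circ$. Given the seed, a state sequence has probability $L(\theta)$ under $\mathbb P_\theta$. Hence every nonnegative function $f$ of the seed and the log satisfies
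$$\mathbb E\big[f\,L(\theta)/L(\theta^\circ)\big]\le\mathbb E_\theta f. \tag{3}$$

### A.1. Proof of Theorem 1

We first reduce $\Theta$ to a finite set, using the shrinking argument of Blum and Kalai (1999).

**Lemma 1.** *There is a set $\mathcal N_1\subset\Theta$ of size at most $\Gamma_1/e$ with the following property. For each $\theta\in\Theta$, some $\theta'\in\mathcal N_1$ satisfies $L(\theta)\le eL(\theta')$ for all logs and $|V_\theta(\pi)-V_{\theta'}(\pi)|\le H/M$ for all $\pi$. In particular, $\mathbb E[\hat L/L(\theta^\circ)]\le\Gamma_1$.*

*Proof.* John's theorem in the affine hull of $\Theta$ gives a point $o$ and a centered ellipsoid $E$ with $o+E\subset\Theta\subset o+dE$. Let $\eta=1/(n+1)$, and let $\mathcal N_1$ be a maximal $\eta$-separated subset of $\Theta$ in the norm of $E$. Comparing volumes gives $|\mathcal N_1|\le(1+2d/\eta)^d\le(4dn)^d$.

Choose $\theta'\in\mathcal N_1$ within $\eta$ of $(1-\eta)\theta+\eta o$. Then $\theta'=(1-\eta)\theta+\eta\theta''$ for some $\theta''\in\Theta$. Thus $L(\theta')\ge(1-\eta)^nL(\theta)\ge L(\theta)/e$, and values change by at most $\eta H^2\le H/M$. The last claim follows by summing (3), with $f=1$, over $\mathcal N_1$. ∎

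Let $\bar Y$ be the average return in the log.

**Lemma 2.** *With probability at least $1-1/M$, every $\theta$ with $L(\theta)\ge L(\theta^\circ)/(eM\Gamma_1)$ satisfies $|V_\theta(\bar\pi)-\bar Y|\le\xi$.*

*Proof.* For $\theta'\in\mathcal N_1$, Azuma's inequality gives
$$\mathbb P_{\theta'}\big(|V_{\theta'}(\bar\pi)-\bar Y|>\xi/2\big)\le2(3M\Gamma_1)^{-2}.$$
By (3), the $\mathbb P$-probability that this deviation occurs together with $L(\theta')\ge L(\theta^\circ)/(e^2M\Gamma_1)$ is at most $2e^2/(9M\Gamma_1)$. The union over $\mathcal N_1$ has probability at most $1/M$. Now apply Lemma 1 and $H/M\le\xi/2$. ∎

**Lemma 3.** *There are a nonrandom set $\mathcal N\subset\Theta$ of size at most $\Gamma/e$, which may depend on $\theta^\circ$, and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-2/M$, such that the following holds on $\mathcal E$. For each $\theta$ with $L(\theta)\ge L(\theta^\circ)/(M\Gamma_1)$, some $\theta'\in\mathcal N$ satisfies*
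$$L(\theta)\le eL(\theta'),\qquad G_\theta(\bar\pi)\le G_{\theta'}(\bar\pi)+3\xi .$$

*Proof.* If $\Gamma=\Gamma_1$, use Lemma 1. Suppose instead that $\Gamma=\Gamma_2$.

*Step 1: a partition of $\Theta$.* Let $\eta=1/(100\beta Z)$ and $\zeta=\eta e^{-\beta-1}/(2n)$. For a triple $z=(s,a,s')$, write $p_z(\theta)=P_\theta(s'\mid s,a)$ and $p_z^\circ=p_z(\theta^\circ)$. Cut $[0,1]$ into half-open intervals at the points $\zeta(1+\eta)^j$ and $p_z^\circ\pm\zeta(1+\eta)^j$, for $j\ge0$. Two points $p,q$ in the same interval satisfy
$$|q-p|\le\eta\min\{p,|p-p_z^\circ|\}+2\zeta. \tag{4}$$

Since $\log(1/\zeta)\le3\beta$, there are at most $1803\beta^2Z^2$ cuts over all $z$. Each cut is a half-space condition on $\theta$, and $h$ half-spaces in $\mathbb R^d$ have at most $(h+1)^d$ membership patterns. The cuts therefore divide $\Theta$ into at most $\Gamma_2/e$ cells. In each cell, choose a point whose optimal value is within $\xi$ of the supremum over that cell. These points form $\mathcal N$.

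*Step 2: the event.* Let $L_{\rm tab}$ be the maximum likelihood over all transition kernels. These kernels form a family of dimension $Z$. By Lemma 1 and Markov's inequality, $L_{\rm tab}/L(\theta^\circ)\le eM(4Zn)^Z$ with probability at least $1-1/M$. Let $\mathcal E$ be the intersection of this event with that of Lemma 2.

Let $k_z$ count the logged transitions $z$, and let $N_z$ count the visits to the pair $(s,a)$ of $z$. Define
$$D_z(p)=k_z\log\frac{k_z}{N_zp}-k_z+N_zp\ \ge\ \big(\sqrt{k_z}-\sqrt{N_zp}\big)^2 ,$$
where the logarithmic term is zero if $k_z=0$. Then $\sum_zD_z(p_z(\theta))=\log(L_{\rm tab}/L(\theta))$. On $\mathcal E$, every term is therefore at most $\beta$, both for $\theta^\circ$ and for any $\theta$ as in the statement.

*Step 3: the likelihood is stable on the cell of $\theta$.* Let $\theta'$ represent that cell. Fix $z$ and write
$$k=k_z,\quad x=N_zp_z(\theta),\quad x^\circ=N_zp_z^\circ,\quad x+h=N_zp_z(\theta'),\quad y=\max\{x,\beta\}.$$
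By Step 2, both $\sqrt x$ and $\sqrt{x^\circ}$ are within $\sqrt\beta$ of $\sqrt k$. Hence
$$|x-k|\le3\sqrt{\beta y},\qquad|x-x^\circ|\le8\sqrt{\beta y},\qquad k\le4y .$$

If $k=0$, then $x\le\beta$. By (4), $D_z$ changes by $|h|\le2\eta\beta\le1/Z$.

If $k\ge1$, then $D_z\le\beta$ implies $x\ge e^{-\beta-1}$. By (4), $|h|\le2\eta\min\{x,8\sqrt{\beta y}\}$. So $t=h/x$ satisfies $|t|\le16\eta\sqrt{\beta/y}\le1/2$. The change in $D_z$ is $(x-k)t+k(t-\log(1+t))$, whose absolute value is at most
$$|x-k||t|+kt^2\le48\eta\beta+1024\eta^2\beta\le1/Z .$$

Summing over $z$ gives $L(\theta)\le eL(\theta')$. Lemma 2 now applies to both points, so $|V_\theta(\bar\pi)-V_{\theta'}(\bar\pi)|\le2\xi$. Together with $V_\theta^*\le V^*_{\theta'}+\xi$, this proves the lemma. ∎

*Proof of Theorem 1.* Put $W=\hat L/L(\theta^\circ)\ge1$ and $\omega=\max\{1,W/\Gamma\}$. Lemma 3 and (3) give $\mathbb E[W\mathbf 1_{\mathcal E}]\le\Gamma$, so $\mathbb E[\omega\mathbf 1_{\mathcal E}]\le2$.

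Taking $\theta=\theta^\circ$ in the certificate gives
$$G_{\theta^\circ}(\hat\pi)\le\hat t+(W/\Gamma)(\hat c-\hat t)\le\omega\hat c .$$
By (1), in either branch of the algorithm the expected regret given the log is at most $\omega\min\{U_K,K(\hat c+\sigma)\}$. Therefore
$$\mathsf{Regret}(K)\le\mathbb E\big[\omega\min\{U_K,K(\hat c+\sigma)\}\mathbf 1_{\mathcal E}\big]+2KH/M. \tag{5}$$
This is at most $2U_K+2H$.

For the second bound, fix $R\ge0$. Put $\rho=\sup_\theta\mathbb E_\theta(\mathrm{Reg}_\theta-R)_+$, $t=R/M+3\xi$, and
$$X=\sup_\theta\frac{L(\theta)}{L(\theta^\circ)}\big(G_\theta(\bar\pi)-t\big)_+ .$$
On $\mathcal E$, Lemma 3 gives
$$X\le\frac H{M\Gamma}+e\sum_{\theta'\in\mathcal N}\frac{L(\theta')}{L(\theta^\circ)}\Big(G_{\theta'}(\bar\pi)-\frac RM\Big)_+ .$$
By (3), $\mathbb E[X\mathbf 1_{\mathcal E}]\le H/(M\Gamma)+\Gamma\rho/M$.

The pair $(\bar\pi,t)$ is feasible in Step 1 of the algorithm, so $\hat c\le t+H/M+\Gamma X/W$. Since $\omega\le W$,
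$$\mathbb E\big[\omega(\hat c+\sigma)\mathbf 1_{\mathcal E}\big]\le2\Big(t+\frac HM+\sigma\Big)+\frac HM+\frac{\Gamma^2\rho}M .$$
Substitute this into (5), use $5H/M\le3\xi$, and take the infimum over $R$. ∎

### A.2. Proof of Proposition 1

**The Offline Policy.** We use model-based pessimism (Uehara and Sun 2022). Let $\mathcal C=\{\theta:L(\theta)\ge\hat L/(M\Gamma_1)\}$, and let $\tilde\pi$ maximize $\inf_{\theta\in\mathcal C}V_\theta(\pi)$ to within $H/M$.

By Lemmas 1 and 2, with probability at least $1-2/M$ we have $\theta^\circ\in\mathcal C$ and $|V_\theta(\bar\pi)-\bar Y|\le\xi$ throughout $\mathcal C$. In that case $V_{\theta^\circ}(\tilde\pi)\ge V_{\theta^\circ}(\bar\pi)-2\xi-H/M$. Taking expectations and using (1) proves the first claim.

**Online Verification.** All values now refer to $\theta^*$. Let $g=H\sqrt{\log K}$. The algorithm has three stages.

1. Run the baseline for $k$ episodes. Let $Y_1$ be its average return, and set $\bar v=Y_1-g/\sqrt k-U_K/K$.
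2. Play $\tilde\pi$ until, after some number $t$ of plays, its total return $S_t$ is below $t\bar v-g\sqrt t$.
3. Restart the baseline for any remaining episodes.

Let $R_1$ be the sum of the suboptimalities in Stage 1. By Azuma's inequality, outside an event of probability at most $3/K$,
$$|Y_1-(V^*-R_1/k)|\le g/\sqrt k,\qquad|S_t-tV(\tilde\pi)|\le g\sqrt t\quad\text{for all }t\le K .$$
The exceptional event contributes at most $3H$ to the regret. Outside it,
$$U_K/K\le V^*-\bar v\le R_1/k+2g/\sqrt k+U_K/K .$$

Entering Stage 3 implies $V(\tilde\pi)<\bar v$, and hence $U_K\le KG(\tilde\pi)$. Stages 2 and 3 thus cost at most $2KG(\tilde\pi)$, which proves the regret bound.

For safety, suppose Stage 2 lasts $T$ episodes. It did not stop at $T-1$, so $TG(\tilde\pi)\le H+K(V^*-\bar v)+2g\sqrt K$. The total regret is at most
$$U_k+KU_k/k+4Kg/\sqrt k+2U_K+4H=\tilde O(dHK/\sqrt k).\qquad∎$$

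## Appendix B. Proofs in Section 5

### B.1. Proof of Theorem 2

**Step 1: The Family.** Let $m=d-1$ and
$$\varepsilon=\min\Big\{\frac1{4\sqrt K},\ \max\Big\{\frac R{MHm},\frac{H\Delta}{\sqrt m}\Big\}\Big\}.$$
Take $\mathcal A=\{\pm1\}^m\cup\{0\}$ and $\theta=(1,v/H)$ with $v\in[-\varepsilon,\varepsilon]^m$. From $s_1$, action $a$ leads to $s_2$ with probability $(1+\langle a,v\rangle)/(2H)$ and to $s_3$ with probability $(1-\langle a,v\rangle)/(2H)$. Otherwise the state remains $s_1$. The states $s_2,s_3$ are absorbing, and the reward is $1$ at $s_2$ and $0$ elsewhere. Since $m\varepsilon\le1/4$, this is a valid family with $B=2$.

A policy that plays $a_h$ at $s_1$ in stage $h$ has value $w(1+\langle\bar a,v\rangle)/2$, where
$$w_h=\Big(1-\frac1H\Big)^{h-1}\frac{H-h}H,\qquad w=\sum_hw_h\in\Big[\frac H{4e},H\Big],\qquad\bar a=\frac1w\sum_hw_ha_h .$$

**Step 2: A Log Independent of the Target.** Draw the target $v$ uniformly from $\{\pm\varepsilon\}^m$.

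If $\varepsilon\le R/(MHm)$, every policy has suboptimality at most $R/M$. Take $\theta^\circ=\theta^*$ and let $b$ always play $0$.

Otherwise $\varepsilon\le H\Delta/\sqrt m$, and $\theta^\circ=(1,0)$ is admissible. Let $b$ hold one action fixed in each episode. It records $+1$, $-1$ or $0$ according to whether the final state is $s_2$, $s_3$ or $s_1$. This observation has mean $q\langle a,v\rangle$, where $q=1-(1-1/H)^H\ge1/2$. Let $b$ run OFUL on these observations, with features $a/\sqrt m$ and $\delta=\Gamma_1^{-2}/n$. Fact 2 and (2) give $\mathcal R_\alpha(b)\le R_0$.

In both cases the log is independent of $v$.

**Step 3: Assouad's Argument.** Flip one coordinate of $v$. The Kullback–Leibler divergence between the two laws of the online history is at most $16K\varepsilon^2/3\le1/3$. Their total variation distance is therefore at most $1/2$. Thus $\mathbb E[\bar a_i\operatorname{sign}(v_i)]\le1/2$ for every coordinate and every episode. The average regret is at least $Kwm\varepsilon/4$, which is the stated bound. ∎

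### B.2. Proof of Theorem 3

Let $C_1\ge300$ be a sufficiently large universal integer, and choose $d_0$ sufficiently large after $C_1$. Put
$$\gamma=\frac{128U}{HK}\le\frac14,\qquad\kappa=\frac1{C_1\sqrt K},\qquad k=\lceil\log_2d\rceil,\qquad\Lambda=512k .$$
Let $m$ be the largest multiple of $\Lambda$ with $2m+1\le d$. Then $m\ge d/4$. The hypotheses also give $K\ge d^2$.

**Step 1: The Family.** By Carathéodory's theorem, some distribution on $\{\pm1\}^\Lambda$ has the same moments as the uniform distribution up to degree $k$ and has support of size at most
$$\sum_{j\le k}\binom\Lambda j\le(512e)^k\le e^{\Lambda/64}.$$
Let $\mu_1$ be the product of $m/\Lambda$ copies of it, and let $\mathcal X$ be the support of $\mu_1$. Let $\mu_0$ be uniform on $\{\pm1\}^m$.

Call $u\in\{\pm1\}^m$ *typical* if $\langle x,u\rangle\le m/4$ for all $x\in\mathcal X$. By Hoeffding's inequality, the $\mu_0$-probability of being atypical is at most $e^{m/64}e^{-m/32}\le0.01$.

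The unknown parameter is $(v,\nu)\in[-1,1]^m\times[-1,1]^m$. The states $s_2,s_3,s_4$ are absorbing, and the reward is $1$ at $s_2$ and $0$ elsewhere. At $s_1$, each action generates a sign that selects the next state.

| Action | Mean of the sign | Next state for $+1$, $-1$ |
|---|---|---|
| default | $0$ | $s_2$, $s_3$ |
| risky, $x\in\mathcal X$ | $\gamma(\langle x,v\rangle/m-3/4)$ | $s_2$, $s_3$ |
| diagnostic, $(i,a)\in[m]\times[-2,2]$ | $\kappa(\nu_i+av_i)$ | $s_3$, $s_4$ |

These kernels are linear in $\theta=(1,v/\sqrt m,\nu/\sqrt m)$, padded with zeros to dimension $d$. We have $\|\theta\|_2\le2$. The feature normalization holds because $\gamma/\sqrt m\le1$ and $2\kappa\sqrt m\le1$.

A default or risky action whose sign has mean $\mu$ has value $(H-1)(1+\mu)/2$. Diagnostic actions have value $0$. All behavior policies below play the default action at absorbing states.

**Step 2: Checking the Default Action Online Is Costly.** We use moment matching (Lepski et al. 1999), one block at a time. Let $n_0=\lfloor m^2/(8\gamma^2\Lambda^2)\rfloor$. Since $U\ge dH\sqrt K$, we have $n_0\le K/2$. Let $E$ be the event that the learner plays more than $n_0$ risky actions.

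**Lemma 4.** *Suppose that the only observations whose law depends on the parameter are the outcomes of risky actions. Then the probabilities of $E$ under $v\sim\mu_0$ and $v\sim\mu_1$ differ by at most $0.01$.*

*Proof.* The event $E$ is determined after observing at most $n_0$ risky outcomes, so stop the process there. Fix all blocks of $v$ but one. Write $v=v^0+u$, where $u$ is supported on the remaining block and $v^0$ vanishes on it.

For the $t$th risky action $x_t$, let $y_t$ be its outcome and $\lambda_t$ its mean under $v^0$. Then $|\lambda_t|\le1/2$. For $z\in\mathbb C$, define
$$\chi_t=\frac{y_t\gamma\langle x_t,u\rangle}{m(1+y_t\lambda_t)},\qquad f_u(z)=\mathbb E_{v^0}\Big[\mathbf 1_E\prod_t(1+z\chi_t)\Big].$$
At $z=1$ the product is the likelihood ratio, so $f_u(1)=\mathbb P_v(E)$.

Under $v^0$, each $\chi_t$ has conditional mean zero and conditional second moment at most $2\gamma^2\Lambda^2/m^2$. For $|z|=2$, this gives
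$$|f_u(z)|^2\le(1+8\gamma^2\Lambda^2/m^2)^{n_0}\le e .$$
By Cauchy's estimate, the coefficient of $z^j$ has modulus at most $2\cdot2^{-j}$. This coefficient is also a polynomial of degree at most $j$ in $u$. The terms with $j\le k$ therefore have equal averages under the two block distributions. The remaining terms change the average by at most $4\cdot2^{-k}\le4/d$.

Replacing the $m/\Lambda$ blocks one at a time changes the probability of $E$ by at most $4m/(\Lambda d)<0.01$. ∎

**Step 3: An Experiment That Hides a Sign.** We describe an experiment on one coordinate $i$, using the diagnostic actions $(i,a)$. Its input is a guess $s\in\{\pm1\}$ of $v_i$ and a guess $w_0\in(-1,1)$ of $\nu_i$. It repeatedly samples where the guessed line crosses a random line of opposite slope. These crossing points resemble the uninformative prices of Broder and Rusmevichientong (2012).

Let $J$ be the largest even integer with $16^J\le\sqrt M/(2C_1^2K)$. Since $\sqrt M/K\ge M^{1/6}$ and $M\ge d^6$, we have $J\ge(\log M)/20$. Put $N_\ell=16^\ell\kappa^{-2}$, $a_0=0$ and $p_0(w)=(1-|w|)_+$. For each level $\ell=1,\dots,J$, proceed as follows.

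1. Privately draw $w'$ from the density $p_{\ell-1}$. Set
$$w_\ell=\frac{w_{\ell-1}+w'}2,\qquad a_\ell=s(w_\ell-w_0),\qquad D_\ell=a_\ell-a_{\ell-1}.$$
2. Play $(i,a_\ell)$ for $2N_\ell$ episodes, and observe signs $y_1,\dots,y_{2N_\ell}$.
3. Define densities
$$q_\ell(w)\propto p_{\ell-1}(w-D_\ell)\,p_{\ell-1}(w+D_\ell),\qquad p_\ell(w)\propto q_\ell(w)\prod_t(1+\kappa wy_t).$$

By induction, under any parameter, $p_\ell$ is Lipschitz, is supported on $[-1,1]$, and is positive at $w_\ell$. Thus the experiment is well defined and $|a_\ell|\le2$. If the guess is correct, the signs at level $\ell$ have mean $\kappa(w_0+sa_\ell)=\kappa w_\ell$.

**Lemma 5.** *Suppose that $w_0\sim p_0$ and that the guess is correct. Then the law of the actions and outcomes is the same for $s=1$ and $s=-1$. Moreover, $\mathbb P(|D_{\ell+1}|<t4^{-\ell})\le8t$ for all $t>0$ and $\ell<J$.*

*Proof.* We show by induction that the transcript through level $\ell$ has a law that does not depend on $s$, and that $w_\ell$ has conditional density $p_\ell$ given this transcript.

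Given the earlier transcript, $w_{\ell-1}$ and $w'$ are independent with density $p=p_{\ell-1}$. They equal $w_\ell-sD_\ell$ and $w_\ell+sD_\ell$. Hence $(w_\ell,D_\ell)$ has joint density
$$2\,p(w-D)\,p(w+D),$$
which does not depend on $s$. Given $D_\ell$, the density of $w_\ell$ is $q_\ell$. The law of the outcomes depends only on $w_\ell$, and Bayes' rule gives $p_\ell$. This completes the induction.

For the second claim, let $T(p)=\int|p'|$. Differentiating the joint density in $w$ and integrating gives $\mathbb E\,T(q_\ell)\le2\,\mathbb E\,T(p_{\ell-1})$.

Let $l_y(w)$ be the probability of the outcome vector $y$ at level $\ell$ when $w_\ell=w$. Averaging over $y$ and applying Cauchy–Schwarz to the score gives
$$\mathbb E[T(p_\ell)\mid q_\ell]=\sum_y\int|(q_\ell l_y)'|\le T(q_\ell)+\sqrt{\frac{2N_\ell\kappa^2}{1-\kappa^2}}\le T(q_\ell)+2\cdot4^\ell .$$
Since $T(p_0)=2$, induction yields $\mathbb E\,T(p_\ell)\le4^{\ell+1}$.

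Finally, $|D_{\ell+1}|$ is half the distance between two independent draws from $p_\ell$, and $\|p_\ell\|_\infty\le T(p_\ell)/2$. The probability in question is at most $4t4^{-\ell}\,\mathbb E\|p_\ell\|_\infty\le8t$. ∎

**Step 4: The Same Experiment Verifies the Guess.** Fix a guess $(u,\nu^0)\in\{\pm1\}^m\times(-1,1)^m$. Run the experiment independently on every coordinate $i$, with input $(u_i,\nu_i^0)$. This takes $2m\sum_\ell N_\ell\le d\sqrt M$ episodes.

Put $c_0=1/12800$ and $g_0=\Phi(c_0/8)-1/2$, where $\Phi$ is the standard normal distribution function. For odd $\ell$, call $(i,\ell)$ *narrow* if $|D_{i,\ell+1}|<c_04^{-\ell}$.

Split the outcomes for coordinate $i$ at level $\ell$ into two equal halves. Let $S_{i\ell},S'_{i\ell}\in\{\pm1\}$ be the signs of $\sum_t(y_t-\kappa w_{i\ell})$ over the two halves, with ties counted as $+1$. The test *accepts* if both of the following hold.

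- At most a $1/16$ fraction of the $mJ/2$ pairs with odd $\ell$ are narrow.
- $\sum_{i,\ell}S_{i\ell}S'_{i\ell}\le g_0^2mJ/64$.

**Lemma 6.** *(i) For any $u$, if $\nu^0\sim p_0^{\otimes m}$ and the guess is correct, the test accepts with probability at least $0.98$.*

*(ii) For every fixed guess and every $(v,\nu)$ with $\|v-u\|_1>m/2$, the test accepts with probability at most $M^{-c_2d}$, where $c_2\in(0,1]$ is universal.*

*Proof.* Under $(v,\nu)$, the signs at $(i,\ell)$ have mean $\kappa(w_{i\ell}+e_{i\ell})$, where
$$e_{i\ell}=\nu_i-\nu_i^0+(v_i-u_i)a_{i\ell}.$$
Condition on everything before these outcomes, including the private draws. Then $S_{i\ell}$ and $S'_{i\ell}$ are independent with a common mean $g_{i\ell}$. Their product has conditional mean $g_{i\ell}^2$.

By the Berry–Esseen theorem, $g_{i\ell}$ is within $C\kappa$ of $2\Phi(4^\ell e_{i\ell}/\varsigma)-1$, where $\varsigma\le1$ is the standard deviation of one outcome. For sufficiently large $C_1$, this gives
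$$e_{i\ell}=0\ \Rightarrow\ g_{i\ell}^2\le g_0^2/128,\qquad4^\ell|e_{i\ell}|\ge c_0/8\ \Rightarrow\ g_{i\ell}^2\ge g_0^2 .$$
By Azuma's inequality, $\big|\sum_{i,\ell}(S_{i\ell}S'_{i\ell}-g_{i\ell}^2)\big|\le g_0^2mJ/128$ except with probability $2e^{-cmJ}$. This probability is at most $\min\{0.01,M^{-c_2d}\}$.

(i) Every $e_{i\ell}$ is zero, so the second acceptance condition fails with probability at most $0.01$. By Lemma 5 and Markov's inequality, the first fails with probability at most $128c_0=0.01$.

(ii) At least $m/8$ coordinates satisfy $|v_i-u_i|\ge1/4$. If the first acceptance condition holds, at least $mJ/32$ pairs $(i,\ell)$ with odd $\ell$ lie in these coordinates and are not narrow. For each of them,
$$|e_{i,\ell+1}-e_{i\ell}|=|v_i-u_i|\,|D_{i,\ell+1}|\ge c_04^{-\ell}/4 .$$
So one of the levels $\ell,\ell+1$ has $g^2\ge g_0^2$. These pairs of levels are disjoint, and hence $\sum g_{i\ell}^2\ge g_0^2mJ/32$. Acceptance then requires the exceptional event in Azuma's inequality. ∎

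**Step 5: Two Behavior Policies.** Both policies first run the experiment of Step 4.

- The policy $b'(u,\nu^0)$ then always plays the default action.
- The policy $b(u,\nu^0)$ does the same if the test accepts. Otherwise it runs OFUL on the default and risky actions with $\delta=M^{-d}$.

For OFUL, the default action has feature $0$, the risky action $x$ has feature $(x/\sqrt m,1)$, and the parameter is $(\gamma v/\sqrt m,-3\gamma/4)$.

Let $u$ be typical, and consider $b(u,\nu^0)$ under any $(v,\nu)$. The experiment costs at most $dH\sqrt M$. If $\|v-u\|_1\le m/2$, then $\langle x,v\rangle\le3m/4$ for all $x\in\mathcal X$, so the default action is optimal. If $\|v-u\|_1>m/2$, then Lemma 6(ii) applies.

By Fact 2, the regret therefore exceeds $CdH\sqrt M\log M$ with probability at most $2M^{-c_2d}$. By (2), $\mathcal R_\alpha(b(u,\nu^0))\le R_0$ for every $\alpha\ge M^{-c_2d/2}$.

**Step 6: The Regret of a Safe Learner.** For $j\in\{0,1\}$, draw $u\sim\mu_j$ and $\nu^0\sim p_0^{\otimes m}$ independently. Use the parameter $(u,\nu^0)$ in both phases, and the behavior policy $b'(u,\nu^0)$. Let $\mathbb Q_j$ be the resulting law, including the online phase.

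By Lemma 5, the log is independent of $u$. Now replace each online diagnostic outcome by a fair sign. The Kullback–Leibler divergence caused by this change is at most $9K\kappa^2$, so the total variation distance is at most $0.01$. After the change, Lemma 4 applies. Hence
$$|\mathbb Q_0(E)-\mathbb Q_1(E)|\le0.03 .$$

Under $\mathbb Q_1$ we have $u\in\mathcal X$, and every episode without a risky action costs at least $H\gamma/16$. On $E^c$ there are at least $K/2$ such episodes. Safety gives $\mathbb Q_1(E^c)\le32U/(KH\gamma)=1/4$. Therefore $\mathbb Q_0(E)\ge0.72$.

Under $\mathbb Q_0$, replace $b'$ by $b$. The two runs can be coupled to agree whenever the test accepts. By Lemma 6(i), with probability at least $0.72-0.02-0.01>1/2$, the event $E$ occurs and $u$ is typical.

For typical $u$, each risky action costs at least $H\gamma/8$. So there are a typical $u$ and a $\nu^0$ for which, with behavior policy $b(u,\nu^0)$,
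$$\mathsf{Regret}(K)\ge\frac12(n_0+1)\frac{H\gamma}8\ge\frac{m^2H^2K}{128^2\,\Lambda^2U}\ge\frac{c\,d^2H^2K}{U\log^2d}.$$
By Step 5, this behavior policy has the required tail regret. ∎

## Appendix C. Useful Facts

**Fact 1 (Azuma–Hoeffding).** Suppose that each of $N$ martingale differences lies, conditionally on the past, in an interval of length $h$. Then their sum exceeds $t>0$ in absolute value with probability at most $2\exp(-2t^2/(Nh^2))$.

**Fact 2 (Abbasi-Yadkori et al. 2011, Theorem 3).** Consider a linear bandit of dimension at most $d\le M$, where $M\ge2$. Suppose that features have norm at most $2$, the parameter has norm at most $1$, and observations lie in $[-1,1]$. With probability at least $1-\delta$, the regret of OFUL over at most $M$ rounds is at most
$$C\sqrt{dM\log M}\,\sqrt{d\log M+\log(1/\delta)} .$$

**Fact 3 (Berry–Esseen).** For $N$ independent signs with a common mean in $[-1/2,1/2]$, the distribution function of the standardized sum is uniformly within $C/\sqrt N$ of $\Phi$.
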